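# The Size of Sigmoidal Networks with Unbounded Nonnegative Weights: Optimal Interpolation of Distribution Functions, and Simulation of Signed Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Magdon-Ismail and Atiya estimate a distribution function by fitting a monotonic sigmoidal network to $N$ data points, and they allow the network $O(N\log N)$ hidden units. We ask how small the network can be when monotonicity is guaranteed by making every weight nonnegative. Connections may skip layers, and weights may be arbitrarily large.

First, we show that $6\lceil\sqrt N\rceil$ hidden units interpolate the sample distribution function of any $N$ distinct points exactly, and that $O(N^{1/4})$ units fit it to the statistical accuracy $N^{-1/2}$. For worst-case data both orders are optimal, even among monotonic networks with weights of both signs.

In the second part of the paper, we show that in fixed dimension the sign constraint costs at most a polylogarithmic factor. Let $G:[0,1]^d\to[0,1]$ be monotonic and Lipschitz, and suppose it can be approximated to accuracy $\epsilon$ using $s$ exponentials, products and comparisons. Then a sigmoidal network with nonnegative weights and $O\big((s+\log\frac1\epsilon)\log^{3d}\frac1\epsilon\big)$ hidden units approximates it to accuracy $2\epsilon$. This covers signed ReLU networks with arbitrary weights. It covers signed sigmoidal networks with a further factor that is logarithmic in their size and doubly logarithmic in their weights and in $1/\epsilon$.

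The results concern the values of the distribution function. They do not control its derivative.

**Keywords:** distribution function, monotonic network, network size, interpolation, lower bound, monotone circuit.

## 1 Introduction

In the SIC method of Magdon-Ismail and Atiya [12], a network is trained to map the order statistics $x_1<\dots<x_N$ to the targets $i/(N+1)$. Training the inverse map (SICI) gives a random variate generator. In both cases the network must be monotonic, and [12] offers two ways to arrange this: penalize violations, or use an architecture that cannot commit them, such as that of Sill [16]. Later work on distribution functions has often taken the second route, using sigmoidal units with nonnegative weights [4], [9], [21]. We call such networks *positive*.

Section 3.4 of [12] states that $O(N\log N)$ hidden units suffice to implement the estimator. We consider how far this number can be reduced, and how much of the reduction survives when the weights must be nonnegative.

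### 1.1 Existing Bounds on Network Size

With weights of both signs, depth saves units. Two hidden layers of $O(\sqrt N)$ sigmoidal units fit $N$ points to any accuracy [10]. Sontag [17] showed that fitting all data sets in general position takes order $N$ parameters, hence order $\sqrt N$ units. Deeper networks save more on smooth targets by extracting the binary digits of their weights [2], [20]. These constructions all use subtraction.

Positive networks are universal approximators of monotonic functions [5], but the results on their size have been negative. Mikulincer and Reichman [13] proved that a positive network of threshold units needs order $N$ units to interpolate $N$ totally ordered points, whatever its depth. They also obtained an exponential gap between positive and signed threshold networks as the dimension grows, and they left sigmoidal units for further study. Lower bounds for positive networks with convex units appear in [1], [7]. We know of no earlier positive sigmoidal network that interpolates arbitrary increasing data with $o(N)$ units, and of no general simulation of signed networks by positive sigmoidal ones.

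### 1.2 Overview of the New Results

We prove that positive sigmoidal networks, if their weights are unrestricted in magnitude, recover nearly all the savings of signed networks in fixed dimension.

For interpolation we obtain the exact order. Fitting the sample distribution function to tolerance $\tau$ takes $\Theta\big(\sqrt{\min(N,1/\tau)}\big)$ hidden units in the worst case, with or without the sign constraint (theorem 3.2). Our main result, theorem 4.3, converts any short computation of a monotonic Lipschitz function into a positive network that is larger by a polylogarithmic factor. The computation need not be monotonic in any of its steps.

Both results represent a non-monotonic quantity $z$ by a sum $c+z$, where the *carrier* $c$ is a staircase with very large steps. Related ways of hiding negations are familiar from the theory of slice functions [3], [15]. The difficulty here is that a positive network can neither subtract the carrier nor take a logarithm, and each nonlinear operation on $z$ replaces $c$ by an exponential of $c$. Removing the carrier one bit at a time in the obvious way multiplies the size by a constant for each bit. The main new step, lemma B.4, removes a bit at an additive cost.

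In section 2 we define the networks and the basic operation on a carrier. Section 3 presents the interpolation results and section 4 the simulation results. We conclude with a discussion in section 5. The proofs of the theorems are in the appendix.

## 2 Computing with Positive Networks

### 2.1 Networks and Programs

A *form* is an affine function. It is *positive* if its coefficients are nonnegative; the constant term is arbitrary. A *network* is a sequence of hidden units, each of which applies an activation function to a form in the inputs and the earlier units. The output is a form in the inputs and all the units. The network is *positive* if all these forms are positive.

A *sigmoidal* network uses the activation $\sigma(u)=1/(1+e^{-u})$, or equivalently $\tanh$. An *exponential* network uses the two increasing activations
$$E_+(u)=e^u,\qquad E_-(u)=-e^{-u}.$$
Two exponential units compute either of the functions
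$$\Phi(u)=E_+(E_-(u))=\exp(-e^{-u}),\qquad \Phi^*(u)=1+E_-(E_+(u))=1-\Phi(-u),$$
both of which increase from 0 to 1.

A *program of length $s$* is a sequence of $s$ instructions, each of the type $e^u$, $uu'$ or $\mathbf 1[u\ge0]$. Here $u,u'$ are arbitrary forms in the inputs and the earlier results. The output is again a form.

As in [12], $\mathcal G$ is the set of continuously differentiable distribution functions on $\mathbf R$. The letter $C$ denotes an absolute constant.

We will often use the following *replacement principle*. Suppose a finite computation is run on a finite set of inputs, and each step is a limit of continuous maps on the arguments that it actually receives. Then the steps can be replaced by such maps with an arbitrarily small change in the output. To see this, replace them from last to first, so that the part already replaced is always continuous. The principle gives the first two of the following facts, in which limits are taken on a finite set of inputs.

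**F1.** A positive exponential network is a limit of positive sigmoidal networks of the same size. Indeed, as $A\to\infty$,
$$A\sigma(u-\log A)\to E_+(u),\qquad A\big(\sigma(u+\log A)-1\big)\to E_-(u).$$

**F2.** A program of length $s$ is a limit of exponential networks with $3s$ units (compare [11]). We have $uu'=\lim_{t\to0}t^{-2}\big(e^{t(u+u')}-e^{tu}-e^{tu'}+1\big)$. On a finite set, $\mathbf 1[u\ge0]=\lim_{\lambda\to\infty}\Phi(\lambda(u+t))$ for small $t>0$.

**F3.** Given an exponential network with $n$ units and input $y$, there is a positive one with $2n$ units and inputs $y,-y$ that computes every unit and its negative. This holds because $-E_\pm(u)=E_\mp(-u)$. Every form in the old network is a positive form in the new one.

### 2.2 Computing on a Carrier

**Lemma 2.1** *Let $\mathcal C\subset\mathbf R$ be bounded, and let $V,\eta>0$. For each $\varphi\in\{E_+,E_-,\Phi,\Phi^*\}$ there are positive exponential networks $\Gamma_\varphi(y,c)$ and $\kappa_\varphi(c)$ such that*
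$$\big|\Gamma_\varphi(c+z,c)-\kappa_\varphi(c)-\varphi(z)\big|\le\eta\qquad(c\in\mathcal C,\ |z|\le V).\tag{1}$$
*For $\varphi=E_\pm$ they have 2 units and 1 unit respectively. For $\varphi=\Phi,\Phi^*$ they have 5 units and 2 units.*

PROOF: Put
$$\Gamma_{E_\pm}(y,c)=A\,E_\mp\big(c+E_\pm(y)/A\big),\qquad \kappa_{E_\pm}(c)=A\,E_\mp(c).$$
Since $E_\mp'(c)E_\pm(c+z)=E_\pm(z)$, Taylor's theorem shows that the left side of (1) is $O(1/A)$. For $\Phi$ and $\Phi^*$, apply the construction twice. One extra unit computes the intermediate carrier, and the second value of $A$ is chosen after the first. ∎

Thus the same few units apply $\varphi$ to the signal $z$ for every value of the carrier, at the price of changing the carrier from $c$ to $\kappa_\varphi(c)$.

## 3 Interpolation of the Sample Distribution Function

**Theorem 3.1 (Exact interpolation)** *Let $x_1<\dots<x_N$ and $0<y_1<\dots<y_N<1$. There is a positive sigmoidal network $H\in\mathcal G$, with at most $6\lceil\sqrt N\rceil$ hidden units in six hidden layers, such that $H(x_i)=y_i$ for all $i$.*

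PROOF: See appendix A.1. ∎

For $N\ge2$ and $0\le\tau\le1/2$, let $n(N,\tau)$ be the least $n$ with the following property. For all $x_1<\dots<x_N$, some sigmoidal network $H\in\mathcal G$ with at most $n$ hidden units satisfies
$$\Big|H(x_i)-\frac i{N+1}\Big|\le\tau,\qquad i=1,\dots,N.\tag{2}$$
Define $n^+(N,\tau)$ in the same way for positive networks. With $\tau=\nu\sqrt{\log\log N/2N}$, condition (2) defines the $\nu$-approximate generalized sample distribution functions of [12, definition 3.4].

**Theorem 3.2 (Optimal network size)** *With the convention $1/0=\infty$,*
$$\sqrt{2\Big\lfloor\frac N{2\tau(N+1)+2}\Big\rfloor}-\frac52\ \le\ n(N,\tau)\ \le\ n^+(N,\tau)\ \le\ 6\Big\lceil\sqrt{\min(N,1/\tau)}\,\Big\rceil.\tag{3}$$

PROOF: See appendix A.2. ∎

**Note 1:** For $\tau=N^{-1/2}$, the network is within $O(N^{-1/2})$ of the sample distribution function on the whole line. It therefore has the distribution estimation rate of [12, theorem 3.9], with $O(N^{1/4})$ hidden units in place of $O(N\log N)$. No smaller order guarantees (2) for all data sets.

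**Note 2:** After an affine change of the output, theorem 3.1 applies to the pairs $(i/(N+1),x_i)$. Hence $6\lceil\sqrt N\rceil$ units also fit the training set of SICI exactly.

**Note 3:** The lower bound of order $N$ in [13] rests on the fact that a threshold unit changes value only once along an increasing sequence of inputs. Theorem 3.1 shows that this bound fails for sigmoidal units. A saturated sigmoid acts as an exponential, and by lemma 2.1 it can be reused on every step of a carrier.

## 4 Simulation by Positive Networks

### 4.1 Removing Negations

Consider a sequence of binary decisions, each monotonic in the input but allowed to depend on the earlier decisions with either sign. The number whose binary digits are these decisions is a monotonic function of the input. The next theorem computes it without the negative signs.

**Theorem 4.1 (Removal of negations)** *Let $X\subset\mathbf R^d$ be finite, and let $b_1,\dots,b_m:X\to\{0,1\}$. Suppose that each $b_\ell$ is a limit on $X$ of positive exponential networks with $s_\ell$ units and inputs $x,\pm b_1(x),\dots,\pm b_{\ell-1}(x)$. Then for $0<\epsilon\le1/2$ there is a positive exponential network, with input $x$ alone and at most*
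$$C\Big(m\sum_{\ell=1}^m s_\ell+m^3+m\log^3\frac1\epsilon\Big)\tag{4}$$
*units, whose output is within $\epsilon$ of $\sum_\ell2^{-\ell}b_\ell(x)$ on $X$.*

PROOF: See appendices B.1 and B.2. ∎

**Note 4:** Take the $b_\ell$ to be the binary digits of $x\in[0,1)$, so that $s_\ell=2$. By F1 and monotonicity, a positive sigmoidal network with $O(m^4)$ units is within $4^{-m}$ of $2^{-m}\lfloor2^mx\rfloor$ on the middle half of every step. So $n$ positive units can produce $\exp(\Omega(n^{1/4}))$ steps of nearly equal height.

### 4.2 Functions on a Grid

We order vectors coordinatewise. Let $m\ge1$, $M=2^m-1$ and $I=\{1,\dots,M\}$. In the next theorem, $y$ is a parameter in which no monotonicity is required.

**Theorem 4.2** *Let $d\ge0$, let $Y$ be a finite set of real vectors, and let $F:I^d\times Y\to\{0,\dots,M\}$ be computed by a program of length $s$. There is a function $h:I^d\times Y\to\{0,\dots,M\}$ with*
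$$\min_{\tilde x\ge x}F(\tilde x,y)\le h(x,y)\le\max_{\tilde x\le x}F(\tilde x,y),\tag{5}$$
*and a positive exponential network, with inputs $x,y,-y$ and at most $6(Cm^3)^d(s+m)$ units, whose output is within $1/4$ of $h$. In particular, $h=F$ if $F$ is nondecreasing in $x$.*

PROOF: See appendix B.3. ∎

### 4.3 Approximation of Distribution Functions

**Theorem 4.3 (Simulation by positive sigmoidal networks)** *Let $d\ge1$ and $0<\epsilon\le1/2$. Let $G:[0,1]^d\to[0,1]$ be nondecreasing in each coordinate and Lipschitz with constant $1/\epsilon$ in the maximum norm. Suppose a program of length $s$ is uniformly within $\delta$ of $G$. Then some positive sigmoidal network with at most*
$$\Big(C\log^3\frac1\epsilon\Big)^d\Big(s+\log\frac1\epsilon\Big)\tag{6}$$
*hidden units is uniformly within $\delta+\epsilon$ of $G$.*

**Corollary 4.4 (Signed networks)** *Let $G$ and $\epsilon$ be as in theorem 4.3. Suppose a network with $n\ge1$ hidden units and weights of either sign is uniformly within $\delta$ of $G$. Then a positive sigmoidal network of size (6) is uniformly within $\delta+2\epsilon$ of $G$, where*

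1. *$s=2n$, if the given units are ReLU or threshold units with arbitrary real weights;*
2. *$s=Cn\big(\log 2n+\log\log(B/\epsilon)\big)$, if the given units are sigmoidal and all weights are at most $B\ge2$ in absolute value.*

**Corollary 4.5 (Smooth distribution functions)** *Let $G:[0,1]^d\to[0,1]$ be nondecreasing in each coordinate and $K$ times continuously differentiable, $K\ge1$. As $\epsilon\to0$, positive sigmoidal networks approximate $G$ uniformly to accuracy $\epsilon$ with $O\big(\epsilon^{-d/(3K)}\log^{3d+1}(1/\epsilon)\big)$ hidden units.*

PROOFS: See appendix B.4. ∎

**Note 5:** The given network in corollary 4.4 need not be monotonic. The corollary therefore applies to a network trained with the penalty term of [12], which may leave violations of monotonicity.

**Note 6:** For $d=1$ and $\epsilon=N^{-1/2}$, corollary 4.5 gives $O(N^{1/(6K)}\log^4N)$ units on a compact interval. This is consistent with theorem 3.2, whose worst-case data are arbitrarily tightly clustered.

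**Note 7:** The dependence on $d$ in theorem 4.2 cannot be polynomial. A positive network is a monotone real circuit of polynomially related size. Such circuits need superpolynomial size to separate cliques from colorable graphs [14], although a monotone function computable in polynomial time separates them [18].

## 5 Discussion

We have determined the order of the number of hidden units needed to fit the sample distribution function for worst-case data, and found that nonnegative weights attain it. We have also shown that, in fixed dimension, positive sigmoidal networks simulate arbitrary programs for monotonic Lipschitz functions with polylogarithmic overhead. Hence a size lower bound for positive networks that holds at every depth and for all weights is also, up to that overhead, a lower bound for unrestricted programs.

The results have several limits. The weights are enormous, since each of the $m$ steps in the proof of theorem 4.1 exponentiates parameters from the previous step, and we make no claim that training would find them. The derivatives of our networks are not controlled, so the density estimation part of [12, theorem 3.9] is not improved. For $d\ge2$ the networks are monotonic in each coordinate, which is weaker than being a distribution function. Finally, we do not claim that the power of the logarithm in (6) is the best possible.

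# Appendix: Mathematical Derivations

## A Proofs for the Interpolation Theorems

### A.1 Proof of Theorem 3.1

By adding points we may assume that $N=k^2$. As in [10], divide the data into $k$ consecutive blocks of $k$ points. Write $(x_{aj},y_{aj})$ for the $j$th point of block $a$. Choose $0=t_0<\dots<t_k=1$ with $t_{a-1}<y_{aj}<t_a$, and put
$$v_{aj}=\sigma^{-1}\Big(\frac{y_{aj}-t_{a-1}}{t_a-t_{a-1}}\Big).$$
Let $v_0$ be smaller than all the $v_{aj}$. Set $v_{a0}=v_0$ and $w_{aj}=v_{aj}-v_{a,j-1}>0$. Choose $\xi_{aj}$ below $x_{aj}$ and above all smaller data points.

We first interpolate approximately, describing the network at the input $x=x_{aj}$. Fix $\lambda$ so large that
$$v_0+\sum_{l=1}^kw_{al}\,\Phi\big(\lambda(x-\xi_{al})\big)$$
is as close to $v_{aj}$ as desired, for all $a,j$.

*Layer 1* consists of the $k-1$ steps $\mathbf 1[x\ge\xi_{i1}]$, $i=2,\dots,k$. Every nondecreasing function of the block number $a$ is a positive form in these steps. Let $c=\mu a$, with $\mu>0$ so large that $c-\lambda\xi_{al}$ and $c+\log w_{al}$ are nondecreasing in $a$ for every $l$.

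*Layers 2 to 5* compute $c'=\kappa_{E_-}(c)+c$ and, for $l=1,\dots,k$,
$$P_l=\Gamma_{E_-}\big(\lambda x+(c-\lambda\xi_{al}),\,c\big),\qquad Q_l=\Gamma_{E_+}\big(P_l+(c+\log w_{al}),\,c'\big).$$
Choose $\Gamma_{E_-}$ first and $\Gamma_{E_+}$ second. By lemma 2.1, $Q_l-\kappa_{E_+}(c')$ is then as close as desired to $w_{al}\Phi(\lambda(x-\xi_{al}))$. Let $U=v_0+\sum_lQ_l$ and $\kappa(a)=k\,\kappa_{E_+}(c')$. Then $U-\kappa(a)$ is as close as desired to $v_{aj}$.

*Layer 6* and the output are
$$H=\sum_{i=1}^k(t_i-t_{i-1})\,\sigma\big(U-\kappa(i)+\mu'(a-i)+\beta x\big),$$
with $\mu'$ large and $\beta>0$ small. The units with $i<a$ are near 1 and those with $i>a$ are near 0. So $H$ is as close as desired to $t_{a-1}+(t_a-t_{a-1})\sigma(v_{aj})=y_{aj}$.

All the forms are positive, and there are $(k-1)+1+4k+k=6k$ units. Replace the exponential units, and then the steps, by sigmoidal units. Now $U$ and the form representing $a$ are bounded on $\mathbf R$. Because $\beta>0$, $H$ has limits 0 and 1, and so $H\in\mathcal G$.

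To make the interpolation exact, let the target vector $y$ vary over a small closed ball about the given vector $y^*$, keeping the $t_a$ and $v_0$ fixed. Only the numbers $\log w_{al}$ change, and they change continuously. By compactness, all other constants can be chosen once for the whole ball. The vector $Z(y)$ of network outputs at the data points is then continuous in $y$, and we can make $\|Z(y)-y\|$ smaller than the radius throughout. By Brouwer's theorem, the map $y\mapsto y^*+y-Z(y)$ has a fixed point, and there $Z(y)=y^*$. ∎

### A.2 Proof of Theorem 3.2

*Upper bound.* Let $r=\lfloor\tau(N+1)\rfloor+1$. Apply theorem 3.1 to the pairs $(x_i,i/(N+1))$ for which $r$ divides $i$. There are at most $\min(N,1/\tau)$ of them. Since $H\in\mathcal G$, the error at every other data point is at most $(r-1)/(N+1)\le\tau$.

*Lower bound.* We adapt Sontag's dimension count [17]. It uses two facts. The real field with exponentiation is o-minimal [19]. In an o-minimal structure, a definable map does not increase dimension, and a definable set has the same dimension as its closure [6, chapter 4].

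Let $n=n(N,\tau)$. Every network with one input and at most $n$ hidden units is an instance of a single architecture with $W=(n+1)(n+4)/2$ parameters.

Let $r=\lfloor2\tau(N+1)\rfloor+2$ and $q=\lfloor N/r\rfloor$; we may assume $q\ge1$. Divide the first $qr$ indices into $q$ consecutive groups of $r$. The first and last targets of group $j$ differ by more than $2\tau$. Let $\theta_j$ be their midpoint.

A network in $\mathcal G$ is analytic, hence strictly increasing. If it satisfies (2), then $H^{-1}(\theta_j)$ lies between the first and last data points of group $j$. The groups can be placed in arbitrarily small neighborhoods of any $\zeta_1<\dots<\zeta_q$. Therefore the map from the parameters to $\big(H^{-1}(\theta_1),\dots,H^{-1}(\theta_q)\big)$, defined where $H\in\mathcal G$, has an image whose closure contains an open subset of $\mathbf R^q$. This map is definable, so $q\le W\le(n+5/2)^2/2$. ∎

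## B Proofs for the Simulation Theorems

### B.1 Chains

**Lemma B.1** *For $0<\epsilon\le1/2$ there is a function $R(v)=\sum_rw_r\Phi(a_rv+c_r)$, with $w_r,a_r>0$ and $O(\log^3(1/\epsilon))$ terms, such that $|R(v)-\max(v,0)|\le\epsilon$ for all $v\le2$.*

PROOF: Let $L\ge1$ be an integer and $0\le v\le2$. Consider
$$\int_0^4\Phi\big(L(v/t-1)\big)\,dt.$$
The range $t<2v$ contributes exactly $Jv$, where $J=\int_0^2\Phi(L(1/u-1))\,du\ge1/e$. The rest contributes at most $4\Phi(-L/2)\le4e^{-L/2}$. Discarding the range $t<e^{-L}$ changes the integral by at most $e^{-L}$.

The integrand is analytic in $t$ and bounded by $e$ in the sector $|\arg t|\le1/(2L)$. Indeed, let $z=L(v/t-1)$. If $v\le2|t|$, then $|\mathrm{Im}\,z|\le1$ and $|\Phi(z)|\le1$. Otherwise $\mathrm{Re}\,z\ge0$ and $|\Phi(z)|\le e$.

Cut $[e^{-L},4]$ into $O(L^2)$ intervals whose endpoints have ratio at most $1+1/(4L)$. The disc about the midpoint of such an interval, with radius equal to its length, lies in the sector. On the interval, the integrand is therefore within $O(4^{-L})$ of its Taylor polynomial of degree $2L-1$.

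Apply $L$-point Gauss quadrature on each interval and divide by $J$. The quadrature weights are positive. This gives $R$ with $O(L^3)$ terms and error $O(e^{-L/2})$ on $[0,2]$. For $v<0$ we have $0<R(v)\le R(0)$. Take $L$ of order $\log(1/\epsilon)$. ∎

For $\varphi\in\{\Phi,\Phi^*\}$ and $l,b\in\{0,1\}$, define the *switched unit*
$$\varphi^{[l]}(z;b)=\lim_{\lambda\to\infty}\varphi\big(z+\lambda(b-l)\big)=\begin{cases}\varphi(z)&\text{if }b=l,\\ b&\text{if }b\ne l.\end{cases}\tag{7}$$
A *stage* is a function
$$\psi(v;b)=c_0+\sum_rw_r\,\varphi_r^{[l_r]}(a_rv+c_r;b),\qquad w_r,a_r\ge0.\tag{8}$$
A *chain of length $\ell$* is a composition of stages,
$$\Psi(v;p)=\psi_1\big(\psi_2(\cdots\psi_\ell(v;b_\ell)\cdots;b_2);b_1\big),\qquad p=(b_1,\dots,b_\ell).$$
The chain of length 0 is the identity.

**Lemma B.2**

(a) *For $0<\epsilon\le1/2$ there is a chain $\Psi$ of length $m$, with $O(m\log^3(1/\epsilon))$ switched units, such that $|\Psi(0;p)-\sum_i2^{-i}b_i|\le\epsilon$ for all $p$.*

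(b) *For $\ell\ge0$ and $V,\eta>0$ there is a chain $\Psi^\circ$ of length $\ell$, with $2\ell$ switched units, such that $\Lambda(p)=\Psi^\circ(0;p)$ is computed exactly by an exponential network with $2\ell$ units, and*
$$|\Psi^\circ(v;p)-\Lambda(p)-v|\le\eta\qquad\text{for all }p\text{ and }|v|\le V.\tag{9}$$

PROOF: (a) Take $R$ from lemma B.1, and let every stage be
$$\psi(v;b)=\frac12\Big[1-\sum_rw_r+\sum_rw_r\Phi^{*[0]}(a_rv-a_r-c_r;b)+\sum_rw_r\Phi^{[1]}(a_rv+c_r;b)\Big].$$
Then $\psi(v;0)=(1-R(1-v))/2$ and $\psi(v;1)=(1+R(v))/2$. If $t\in[0,1]$ and $|v-t|\le\epsilon$, it follows that $|\psi(v;b)-(b+t)/2|\le\epsilon$. Now iterate from $v=t=0$.

(b) Use stages of the form
$$\gamma\Big[\Phi^{[0]}(ev/\gamma;b)+\Phi^{[1]}(ev/\gamma;b)-\frac1e\Big]=\gamma\Big[b+\Phi(ev/\gamma)-\frac1e\Big]=\gamma b+v+O(v^2/\gamma),$$
where we used $\Phi(0)=\Phi'(0)=1/e$. The middle expression takes two exponential units. Choose $\gamma_\ell,\dots,\gamma_1$ in that order, each so large that its error term is at most $\eta/(2\ell)$ on the bounded set of arguments that it receives. Then $\Psi^\circ(v;p)$ is within $\eta/2$ of $\sum_i\gamma_ib_i+v$, which gives (9). ∎

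### B.2 Proof of Theorem 4.1

Fix $X$ and $b_1,\dots,b_m$ as in the theorem. We introduce networks that have restricted access to the first $\ell$ bits, and then reduce $\ell$ from $m$ to 0.

**Definition B.3** *An $\ell$-network is a positive exponential network with input $x\in X$ that may also contain chain gates. A chain gate computes*
$$\Psi\big(u+f(p);p\big),\qquad p=(b_1(x),\dots,b_\ell(x)),$$
*where*

- *$\Psi$ is a chain of length $\ell$;*
- *$u$ is a positive form in $x$ and the earlier units and gates;*
- *$f$ is an arbitrary form in $p$ and the units of the side network.*

*The side network is a single exponential network, shared by all the gates, with input $p$, weights of either sign, and at most $2\ell+6$ units. The cost of the $\ell$-network is its number of ordinary units plus five times the total number of switched units in its chain gates. The side network is not counted.*

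In a 0-network each chain gate is just a positive form. So a 0-network is a positive exponential network, and its cost is its size.

**Lemma B.4 (Removal of one bit)** *For $1\le\ell\le m$, every $\ell$-network of cost $n$ is a limit on $X$ of $(\ell-1)$-networks of cost at most $n+C\ell(\ell+s_\ell)$.*

PROOF: Write $p=(b_1,\dots,b_{\ell-1})$ and $b=b_\ell$. For fixed $x$, every unit and gate is continuous in its real argument, so the replacement principle applies.

*Step 1: isolating the last bit.* Consider a chain gate whose innermost stage is (8), and let $\Psi'$ be the rest of its chain. By (7), the $r$th switched unit of that stage depends on its argument only when $b=l_r$. In this unit we may therefore replace $f(p,b)$ by $f(p,l_r)$. So the gate is the limit, as $\lambda\to\infty$, of
$$\Psi'\Big(c_0+\sum_rw_r\,\varphi_r(a_ru+h_r);\ p\Big),\qquad h_r=a_rf(p,l_r)+c_r+\lambda(b-l_r).\tag{10}$$
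Replace every chain gate by (10) with a large $\lambda$. Then replace $b$, in all the $h_r$, by one sufficiently accurate positive network with $s_\ell$ units and inputs $x,\pm p$.

Take two copies of the side network, with $b$ fixed at 0 and at 1, and apply F3 to each. Together with the network for $b$, they make a positive exponential network $\mathcal A$ with inputs $x,\pm p$ and
$$n_{\mathcal A}\le s_\ell+4(2\ell+6)$$
units. Every $h_r$, in every gate, is a positive form in the inputs and units of $\mathcal A$.

Let $\mathcal N$ be the whole computation obtained in this way, including $\mathcal A$. Its output is as close as desired to the original output, and we now hold it fixed. Let $W$ bound the sum of the coefficients of each $h_r$ and of each form in $\mathcal A$. Let $V-1$ bound the absolute values of all inputs, arguments and results in $\mathcal N$, over all $x\in X$.

*Step 2: choosing a new carrier.* Let $\eta>0$. Take $\Psi^\circ$ and $\Lambda$ from lemma B.2(b), with length $\ell-1$. Then take the four pairs $\Gamma_\varphi,\kappa_\varphi$ from lemma 2.1, with $\mathcal C$ the finite set of values of $W\Lambda(p)$.

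The new side network computes $\Lambda(p)$ and the four numbers
$$k_\varphi(p)=\kappa_\varphi\big(W\Lambda(p)\big)$$
exactly. This takes $2(\ell-1)+1+1+2+2$ units, as definition B.3 allows. The old side network is not part of it.

*Step 3: running $\mathcal A$ on the carrier.* The new network begins with the chain gate $\Psi^\circ(0;p)$, whose value is exactly $\Lambda$. For each input or unit $y$ of $\mathcal A$, it computes a *lifted* value $\Lambda+\tilde y$, where $\tilde y$ approximates $y$.

An input $x_i$ is lifted by the form $\Lambda+x_i$. An input $\pm b_i$ is lifted by the chain gate $\Psi^\circ(\pm b_i;p)$.

Let $z$ be a positive form in quantities already lifted, with coefficient sum $\omega\le W$. Evaluate it on the lifted values and add $(W-\omega)\Lambda$. The result is a positive form with value $W\Lambda+\tilde z$, where $\tilde z$ is $z$ evaluated on the $\tilde y$. A unit $y=\varphi(z)$, with $\varphi=E_\pm$, is lifted by the chain gate
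$$\Psi^\circ\Big(\Gamma_\varphi\big(W\Lambda+\tilde z,\,W\Lambda\big)-k_\varphi(p);\ p\Big).\tag{11}$$
By (1) and (9), its value is $\Lambda+\tilde y$ with $|\tilde y-\varphi(\tilde z)|\le2\eta$, provided that $|\tilde z|\le V$ and $|\varphi(\tilde z)|+\eta\le V$.

In particular, each $W\Lambda+\tilde h_r$ is now available as a positive form.

*Step 4: replacing the gates.* Keep the ordinary units of the original network. Replace each expression (10) by the single chain gate
$$\Psi'\Big(c_0+\sum_rw_r\,\Gamma_{\varphi_r}\big(a_ru+(W\Lambda+\tilde h_r),\,W\Lambda\big)-\sum_rw_rk_{\varphi_r}(p);\ p\Big).\tag{12}$$
The subtracted terms in (11) and (12) are forms in the new side network, and all other forms are positive. So we have an $(\ell-1)$-network.

*Error.* The carriers $k_\varphi(p)$ in (11) and (12) cancel exactly. Hence the numbers $\tilde y$, together with the values of the old units and gates, obey the equations of $\mathcal N$ with perturbations of size at most $2\eta$ in a fixed finite set of places. This holds as long as the arguments stay in $[-V,V]$. Neither $\mathcal N$ nor $V$ depends on $\eta$. By continuity and induction along the computation, the arguments do stay in $[-V,V]$ for small $\eta$, and the output tends to that of $\mathcal N$ as $\eta\to0$.

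*Cost.* Step 4 exchanges each innermost switched unit for five ordinary units, so it leaves the cost unchanged. Step 3 adds $2n_{\mathcal A}$ ordinary units and $1+2(\ell-1)+n_{\mathcal A}$ chain gates, each of cost $10(\ell-1)$. The increase is $O(\ell(\ell+s_\ell))$. ∎

To prove theorem 4.1, start from the $m$-network whose only gate is $\Psi(0;p)$ from lemma B.2(a), with accuracy $\epsilon/2$. Its cost is $O(m\log^3(1/\epsilon))$. Apply lemma B.4 for $\ell=m,\dots,1$, each time with error at most $\epsilon/(2m)$. The result is a 0-network whose cost is bounded by (4). ∎

### B.3 Proof of Theorem 4.2

We reduce the number of arguments one at a time. Hrubeš and Pudlák [8] obtained a reduction of this kind for circuits whose gates may be arbitrary monotonic functions. Theorem 4.1 is what lets us work with exponentials and sums only.

*Binary search.* Given any test $T:I\to\{0,1\}$, not necessarily monotonic, define
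$$\theta_\ell=\sum_{i<\ell}2^{m-i}b_i+2^{m-\ell},\qquad b_\ell=T(\theta_\ell),\qquad h=\sum_{\ell=1}^m2^{m-\ell}b_\ell.$$
Then
$$T(h)=1\text{ unless }h=0,\qquad T(h+1)=0\text{ unless }h=M.\tag{13}$$
Indeed, $h=\theta_\ell$ for the last $\ell$ with $b_\ell=1$, and $h+1=\theta_\ell$ for the last $\ell$ with $b_\ell=0$.

We use induction on $d$. For $d=0$, take $h=F$ and apply F2 and F3, which give $6s$ units. Let $d\ge1$, write $x=(x',x_d)$, and suppress $y$ from the notation.

*A test for $F\ge\theta$.* For $\theta\in I$, let $c(x',\theta)$ be the result of binary search with the test $t\mapsto\mathbf 1[F(x',t)<\theta]$. By (13),
$$F(x',c)<\theta\text{ unless }c=0,\qquad F(x',c+1)\ge\theta\text{ unless }c=M.$$
The function $M-c$ has a program of length $m(s+1)$. Apply the induction hypothesis to it, with $\theta$ as an additional parameter. This gives an integer function $h'(x',\theta)$ and a network $H'$ within $1/4$ of it. Define
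$$T_x(\theta)=\mathbf 1[x_d+h'(x',\theta)>M]=\lim_{\lambda\to\infty}\Phi\big(\lambda(x_d+H'-M-\tfrac12)\big).$$

- If $T_x(\theta)=1$, then (5) for $h'$ gives $\tilde x'\le x'$ with $c(\tilde x',\theta)<x_d$. The point $\tilde x=(\tilde x',c(\tilde x',\theta)+1)$ satisfies $\tilde x\le x$ and $F(\tilde x)\ge\theta$.
- If $T_x(\theta)=0$, then (5) for $h'$ gives $\tilde x'\ge x'$ with $c(\tilde x',\theta)\ge x_d$. The point $\tilde x=(\tilde x',c(\tilde x',\theta))$ satisfies $\tilde x\ge x$ and $F(\tilde x)<\theta$.

Let $h(x)$ be the result of binary search with the test $T_x$. These two statements and (13) give (5). In the exceptional cases $h=0$ and $h=M$, the corresponding inequality is trivial.

*The network.* Both $\theta_\ell$ and $-\theta_\ell$ are positive forms in $\pm b_1,\dots,\pm b_{\ell-1}$. So the bits of this search satisfy the hypothesis of theorem 4.1, with input $(x,y,-y)$ and with $s_\ell$ equal to the size of $H'$ plus 2. Apply that theorem with $\epsilon=2^{-m-2}$ and multiply the output by $2^m$.

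If $S_d(s)$ is the resulting bound on the size, then for an absolute constant $C_1\ge1$,
$$S_d(s)\le C_1\big(m^2S_{d-1}(m(s+1))+m^4\big).$$
Since $m(s+1)+m\le2m(s+m)$, induction gives $S_d(s)\le6(3C_1m^3)^d(s+m)$. ∎

### B.4 Proofs of Theorem 4.3 and Its Corollaries

*Theorem 4.3.* Take the least $m$ with $M-1\ge4/\epsilon^2$, and identify $i\in I$ with $(i-1)/(M-1)\in[0,1]$. Let $F_0$ be the output of the given program. Let $F$ be $\lfloor MF_0\rfloor$, clipped to $\{0,\dots,M\}$. By binary search, $F$ has a program of length $s+m$, and $|F/M-G|\le\delta+1/M$ on the grid.

Since $G$ is nondecreasing, (5) gives $|h/M-G|\le\delta+1/M$ as well. By theorem 4.2 and F1, a positive sigmoidal network $H$ of size (6) satisfies $|H-G|\le\delta+2/M$ on the grid.

Every point of the cube lies between the lowest and highest corners of a grid cell, where the values of $G$ differ by at most $\epsilon/4$. Both $H$ and $G$ are nondecreasing, so $|H-G|\le\delta+2/M+\epsilon/4\le\delta+\epsilon$ everywhere. ∎

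*Corollary 4.4.* A ReLU unit is $u\,\mathbf 1[u\ge0]$, which proves part 1.

For part 2, let $r=(1-e^{-|u|})/2\in[0,1/2)$. Then
$$\Big|\sigma(|u|)-\frac12\prod_{i=0}^{k-1}\big(1+r^{2^i}\big)\Big|\le2^{-2^k},\qquad\sigma(-|u|)=1-\sigma(|u|).$$
So $O(k)$ instructions compute $\sigma$ on all of $\mathbf R$ with error $2^{-2^k}$. Making this substitution in every unit changes the output by at most $(2nB)^{n+1}2^{-2^k}$. This is at most $\epsilon$ for some $k=O(\log2n+\log\log(B/\epsilon))$. Now apply theorem 4.3. ∎

*Corollary 4.5.* We give a program, using the digit extraction method of [2], [20]. Cut the cube into $k^3=O(\epsilon^{-d/K})$ equal dyadic cubes, with $k$ a power of 2. Do this so that on each cube, $G$ is within $\epsilon/2$ of a Taylor polynomial of degree $K-1$ whose coefficients are rounded to $O(\log(1/\epsilon))$ bits.

The leading binary digits of the coordinates of $x$ identify its cube by a triple $(\alpha,\beta,\gamma)\in\{1,\dots,k\}^3$. The indicators of all values of $\alpha$, $\beta$ and $\gamma$ take $O(k)$ comparisons.

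For each pair $(i,j)$, store the bits of the $k$ cubes $(i,j,\cdot)$ as the binary digits of one number $T_{ij}$. Then
$$T_{\alpha\beta}=\sum_i\mathbf 1[\alpha=i]\sum_jT_{ij}\mathbf 1[\beta=j]$$
takes $k$ products. Extracting its digits takes $O(k\log(1/\epsilon))$ comparisons. Selecting the coefficients for $\gamma$ and evaluating the polynomial take $O(k)$ products.

The program has length $O(\epsilon^{-d/(3K)}\log(1/\epsilon))$. Apply theorem 4.3 with $\epsilon/2$ in place of both $\delta$ and $\epsilon$. ∎
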